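# Asymptotically tight inapproximability of set influence for long walks in undirected networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex network; Targeted immunization; Walk counting; Hardness of approximation

## Abstract

Zhou, Liu, Liao, Liu and Mao select $k$ nodes to immunize by maximizing their *set influence*, the number of walks of length $h$ that they intercept. Their greedy algorithm SIA has approximation ratio $1-1/e$. This ratio is optimal for arbitrary coverage problems, but walks in an undirected network are far from arbitrary: they can be reversed, and they can be spliced wherever they meet. We ask whether this structure permits a better constant valid for all $h$. Unless P = NP, it does not. For large fixed $h$, the best polynomial-time ratio is then $1-1/e+h^{-\Theta(1)}$. If $h$ is an efficiently computable function of the network size $N$ with $h\to\infty$ and $h\le N^{1-\delta}$ for a fixed $\delta>0$, the best constant ratio is exactly $1-1/e$. The proof shows that the set influence of simple, unweighted, undirected networks can approximate any coverage function with bounded set sizes and frequencies. The length of a walk serves as its memory.

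## 1. Introduction

Malicious information travels along the walks of a contact network, and the growth rate of the number of walks is the spectral radius. Zhou et al. [1] therefore choose key nodes that intercept as many walks of a prescribed length $h$ as possible. This objective is monotone and submodular, so their Set Influence Algorithm (SIA) attains a fraction $1-1/e$ of the optimum [2].

That analysis uses nothing about walks. Feige [3] proved that $1-1/e$ is optimal for maximum coverage unless P = NP, but his instances need carefully arranged overlaps between sets. Influence overlap in a network cannot be arranged freely. If many walks join $u$ to $v$ and many join $v$ to $w$, then many join $u$ to $w$. There is also a precedent for improvement: in the independent cascade model, greedy beats $1-1/e$ by a constant as soon as the network is undirected [4].

We ask whether walks are likewise easier to cover than arbitrary sets. For each fixed $h$ they are slightly easier, simply because a walk has at most $h+1$ nodes [5]. The question is whether any advantage survives when walks are long, which is the regime in which set influence reflects the spectral radius.

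Our contributions are as follows. The hardness statements assume P ≠ NP.

- We show that every coverage function with set sizes and frequencies at most $B$ is, up to scaling and a small additive error, the set influence of an undirected network. It suffices that $h$ exceeds a polynomial in $B$ and the inverse error.
- For all large fixed $h$, no polynomial-time algorithm has ratio $1-1/e+h^{-c}$, where $c>0$ is absolute. This matches the known ratio $1-1/e+\Omega(1/h)$ up to the exponent.
- For efficiently computable lengths $h(N)\to\infty$ with $h(N)\le N^{1-\delta}$, SIA has the optimal constant ratio. This remains true when the budget is enlarged by any constant factor.
- The same threshold applies to reducing the total communicability $\mathbf 1^Te^{\beta A}\mathbf 1$ by node removal, when $\beta$ is part of the input.

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 gives the reduction, Section 5 derives its consequences, and Section 6 concludes.

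## 2. Related work

Three lines of research are relevant.

**Influence maximization:** In directed networks, the independent cascade model contains maximum coverage directly [6]. In undirected networks, Khanna and Lucier [4] proved that greedy has ratio $1-1/e+c$ for a constant $c>0$, and Schoenebeck and Tao [7] proved APX-hardness. Our result shows that set influence has no analogue of the improvement in [4].

**Immunization by counting walks:** Closed walks were used to reduce the spectral radius in [8,9]. Angriman et al. [10] maximize a discounted count of intercepted walks, and Arrigo et al. [11] give formulas for the walks lost under node removal. The hardness results in [1,10] concern exact optimization. For $h=1$, set influence is maximum $k$-vertex cover. This case has a $0.92$-approximation [12] and is hard beyond about $0.929$ under the Unique Games Conjecture [13]. We know of no earlier hardness bound approaching $1-1/e$ for counting walks in undirected networks.

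**Coverage problems:** Ageev and Sviridenko [5] achieve ratio $1-(1-1/r)^r$ when each element lies in at most $r$ sets. Our starting point, Lemma 1, is a version of Feige's theorem [3] with polynomially bounded parameters, in the spirit of Trevisan [14]. We claim no novelty for it. The choice of lengths in Section 4 uses Behrend's convexity argument [15], which Alon [16] used in a similar way to exclude unintended subgraphs. The new ingredient is the simulation of coverage by undirected walks.

## 3. Preliminary

### 3.1. Symbols and notations

A network $G=(V,E)$ is simple, undirected and unweighted, and need not be connected. It has $N$ nodes and adjacency matrix $A$. For $S\subseteq V$, let $A'$ be the adjacency matrix after all edges at $S$ are removed. Following [1], the set influence of $S$ is

$$\Delta\lambda(S,h)=\mathbf 1^TA^h\mathbf 1-\mathbf 1^TA'^h\mathbf 1. \tag{1}$$

For $h\ge1$, this counts the walks of length $h$ that meet $S$. Walks are ordered and may repeat nodes.

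A hypergraph has a vertex set $U$ and $m$ hyperedges, which may be repeated. It is *$B$-bounded* if each hyperedge has at most $B$ vertices and each vertex lies in at most $B$ hyperedges. We write $\operatorname{cov}(S)$ for the number of hyperedges that meet $S$. We set $\binom ab=0$ when $a<b$.

### 3.2. Problem definition

**Problem 1.** Set influence maximization at length $h=h(N)$.

*Input:* A network $G$ and a budget $k$.

*Output:* A set of $k$ nodes maximizing $\Delta\lambda(S,h)$.

**Theorem 1.** *There is an absolute constant $a$ with the following property. Fix $0<\varepsilon\le1/2$ and $0<\delta<1$. Let $h(N)$ be an integer function, computable in time polynomial in $N$, with*

$$\varepsilon^{-a}\le h(N)\le N^{1-\delta}$$

*for all large $N$. Given a network $G$, a budget $k$ and a number $X>0$, it is NP-hard to distinguish the following cases, where $h=h(N)$.*

- *Yes: some set of $k$ nodes has $\Delta\lambda(S,h)\ge X$.*
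- *No: every set $S$ has $\Delta\lambda(S,h)\le\big(1-e^{-T}+\varepsilon(1+T)\big)X$, where $T=|S|/k$.*

*This holds for networks of maximum degree $O_\varepsilon(h)$.*

**Proof.** See Section 4.4. □

Constant functions $h$ are allowed. We reduce from the following statement.

**Lemma 1.** *There is an absolute constant $a_0$ such that each $0<\varepsilon\le1/2$ admits an integer $2\le B\le\varepsilon^{-a_0}$ with the following property. Given a $B$-bounded hypergraph and $k\le m$, it is NP-hard to distinguish these cases.*

- *Yes: some $k$ vertices meet all hyperedges.*
- *No: every $S\subseteq U$ has $\operatorname{cov}(S)\le\big(1-e^{-T}+\varepsilon(1+T)\big)m$, where $T=|S|/k$.*

**Proof.** See Appendix A. □

### 3.3. Challenge

The obvious reduction represents each hyperedge by a bundle of walks that runs from a source to a sink through the vertices of that hyperedge. It meets two obstacles.

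**Walks forget:** A walk that reaches a shared vertex along one bundle can leave along another, or turn back. The objective counts all these mixed walks.

**Reflection:** For even $h$, the matrix $A^h$ is positive semidefinite. Hence the number of source–sink walks is at most the geometric mean of the numbers of source–source and sink–sink walks. Unintended walks therefore cannot be made rare.

## 4. The proposed reduction

### 4.1. Motivation

We give each hyperedge its own *lane*, a chain of large regular graphs called *cells*. A walk spends most of its steps inside cells and occasionally hops to another one. The parameters make the count of source–sink walks sharply peaked around a prescribed number $n$ of hops. Lane segments have different lengths, chosen so that a walk which changes lanes misses this peak.

To handle reflection, we place each sink at the end of a long private tail. Sink–sink walks are then the vast majority, but almost all of them remain in the tail, where no single node intercepts many.

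**Theorem 2.** *Let $B\ge2$ be an integer, let $0<\varepsilon<1$, and put $t=\max\{100B^{12},\lceil1/\varepsilon\rceil\}$. There is a constant $C=C(t)$ with the following property. For every $B$-bounded hypergraph and every $h\ge2t^{13}$, there are a network $G$ with $U\subseteq V$ and a rational $\Lambda>0$ such that, for all $S\subseteq V$,*

$$(1-\varepsilon)\operatorname{cov}(S\cap U)\le\frac{\Delta\lambda(S,h)}{\Lambda}\le\operatorname{cov}(S\cap U)+\varepsilon(m+|S|). \tag{2}$$

*The network has at most $Ch(m+|U|)$ nodes and maximum degree at most $Ch$. For fixed $t$, both $G$ and $\Lambda$ are computable in time polynomial in $h+m+|U|$.*

The next two subsections prove this theorem.

### 4.2. Construction of the network

Put

$$q=B^2,\quad K=2^t,\quad \mu=t^4,\quad n=t^6,\quad n_1=2q^5\mu,\quad n_2=n-n_1.$$

Since $t\ge100q^6$, we have $qn_1\le t^5/50$. We call the vertices of $U$ *terminals*.

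**Step 1: Types and colors.** Give each terminal a *type* in $\{1,\dots,q-1\}$ so that terminals in a common hyperedge have different types. Give each hyperedge a *color* in $\{1,\dots,q\}$ so that intersecting hyperedges have different colors. Greedy coloring achieves both, since each object conflicts with at most $B(B-1)\le q-2$ others. For a color $c$, let

$$\ell(c)=c+q^2c^2\le2q^4.$$

**Step 2: Lanes.** The lane of a hyperedge $e$ of color $c$ is a sequence of $n+1$ private cells, divided into consecutive segments $0,\dots,q$.

- Segment $0$ has $n_1-(q-1)\mu\ell(c)$ cells. Its first cell is the *source*.
- Each of the segments $1,\dots,q-1$ has $\mu\ell(c)$ cells.
- Segment $q$, the *tail*, has $n_2+1$ cells. Its last cell is the *sink*.

Every segment other than the tail has between $\mu$ and $n_1$ cells.

If $e$ contains a terminal $v$ of type $i$, then the last cell of segment $i-1$ and the first cell of segment $i$ are called *ports* of $v$. All other pairs of consecutive cells are joined by a *link*. In particular, segment $q-1$ is always linked to its own tail. Each port belongs to exactly one terminal, and sources and sinks are not ports.

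**Step 3: Hops, costs and heights.** A *hop* is either a move along a link, in either direction, or a *terminal hop* from a port of $v$ to any port of $v$, possibly the same one. At most $2B+1\le t$ hops leave any cell.

Each hop has a positive integer *cost* $\kappa$, the same in both directions. In a non-tail segment with $s$ cells, the link between the first two cells costs $n_1-s+1$. Every other hop costs $1$. Thus moving from the first cell of a segment to the first cell of the next costs $n_1$.

Give the first cell of each tail *height* $0$. Define the other heights so that each hop along a lane toward its sink lowers the height by its cost. Sources then have height $qn_1$, and sinks have height $-n_2$. The ports of a terminal of type $i$ have heights $(q-i)n_1$ and $(q-i)n_1+1$. Consequently, no hop changes the height by more than its cost.

**Step 4: Nodes and edges.** For a cell $u$, let

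$$z_u=\begin{cases}K^{qn_1+1}&\text{if $u$ is a source},\\ K^{n_2}&\text{if $u$ is a sink},\\ 1&\text{otherwise.}\end{cases}$$

Thus $z_u\le K^n$. Put

$$Q=K^{2n},\qquad D=hKQ,\qquad L=nhKQ^2.$$

The network consists of the terminals and the following parts.

- Each cell $u$ is a $D$-regular graph on $z_u^2L$ nodes.
- Each link $uu'$ of cost $\kappa$ is a biregular bipartite graph in which every node of $u$ has $nQK^{1-\kappa}z_{u'}/z_u$ neighbors in $u'$, and symmetrically.
- Each terminal is adjacent to all nodes of all its ports.

Since $D$ is even and $D<L$, the cells can be circulant graphs. The link degrees are integers, do not exceed the size of the opposite cell, and give the same edge count from both sides. Assigning neighbors cyclically therefore realizes them. The size, degree and time bounds of Theorem 2 follow.

### 4.3. Analysis of the objective function

**Definition 1.** A *route* $\rho$ is a sequence of cells joined by hops. It has $\nu(\rho)\ge0$ hops, of which $j(\rho)$ are terminal hops, and total cost $\kappa(\rho)$. The two routes that traverse a lane directly from end to end are *lane routes*.

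Call a walk *proper* if neither end is a terminal. Terminals are pairwise nonadjacent. A proper walk therefore splits uniquely into steps inside a cell, steps along a link, and pairs of steps through a terminal. Ignoring the first kind leaves a route.

Write $p_\nu=n^\nu/\nu!$. This sequence is nondecreasing up to $\nu=n$ and decreasing afterwards.

**Lemma 2.** *Let $\rho$ be a route from $u$ to $u'$ with parameters $\nu,j,\kappa$. The number of proper walks of length $h$ with route $\rho$ is $LD^hw(\rho)$, where*

$$w(\rho)=z_uz_{u'}K^{-\kappa}\binom{h-j}{\nu}\Big(\frac nh\Big)^{\nu}\le z_uz_{u'}K^{-\kappa}p_\nu. \tag{3}$$

*Every lane route satisfies $(1-1/t)Kp_n\le w(\rho)\le Kp_n$.*

**Proof.** There are $z_u^2L$ starting nodes. The $h-\nu-j$ steps inside cells can be distributed among the $\nu+1$ positions in $\binom{h-j}{\nu}$ ways, and each has $D$ choices. A link of cost $\kappa'$ from cell $b$ to cell $b'$ has $D\cdot(n/h)K^{-\kappa'}z_{b'}/z_b$ choices. A terminal hop uses two steps and has $L=D^2\cdot(n/h)K^{-1}$ choices. Ports have $z=1$, so the ratios of $z$ telescope. This proves (3).

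A lane route has $\nu=n$, $j\le q$ and $\kappa=qn_1+n_2$. Its weight is

$$Kp_n\prod_{i=0}^{n-1}\Big(1-\frac{j+i}{h}\Big).$$

The product is at most $1$ and at least $1-2n^2/h\ge1-1/t$. □

**Definition 2.** The *excess* of a hop is its cost minus the height it gains. This is a nonnegative integer. The excess $x(\rho)$ of a route is the sum over its hops. A route is *ascending* if $x(\rho)=0$.

The next lemma is where length acts as memory.

**Lemma 3.** *An ascending route from a sink to a source is either a lane route or satisfies $p_{\nu(\rho)}\le p_n/K$.*

**Proof.** Such a route traverses segments $q,q-1,\dots,0$ in turn, each completely. Let segment $i$ belong to the hyperedge $e_i$, of color $c_i$. Then $e_q=e_{q-1}$, and consecutive $e_i$ are equal or share a terminal. Counting cells gives

$$\nu-n=\mu\Big(\sum_{i=1}^{q-1}\ell(c_i)-(q-1)\ell(c_0)\Big).$$

Suppose first that $\nu=n$. All sums below run over $1\le i\le q-1$. Both $\sum c_i$ and $(q-1)c_0$ lie strictly between $0$ and $q^2$, so reducing the bracket modulo $q^2$ shows that they are equal. It follows that $\sum c_i^2=(q-1)c_0^2$, and hence that $\sum(c_i-c_0)^2=0$. Distinct intersecting hyperedges have different colors, so all $e_i$ coincide. The route is a lane route.

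Otherwise $|\nu-n|\ge\mu$. We have

$$\frac{p_{n+\mu}}{p_n}=\prod_{i=1}^{\mu}\Big(1+\frac in\Big)^{-1}\le e^{-\mu^2/(4n)},\qquad \frac{p_{n-\mu}}{p_n}=\prod_{i=0}^{\mu-1}\Big(1-\frac in\Big)\le e^{-\mu^2/(4n)}.$$

Since $e^{-\mu^2/(4n)}=e^{-t^2/4}\le1/K$, the lemma follows. □

Let $\Gamma=2^{t/50}$. From $t\ge100q^6\ge409600$ we obtain

$$t\le\Gamma,\qquad 2nB^q\le\Gamma,\qquad 4nt\le K,\qquad 62\,t\,\Gamma^3\le K. \tag{4}$$

**Lemma 4.** *At most $\Gamma$ ascending routes start at any given cell. Moreover, summing over routes that start at that cell,*

$$\sum_{x(\rho)\ge1}K^{-x(\rho)}\le\frac{2\Gamma^3}{K},\qquad \sum_\rho K^{-x(\rho)}\le2\Gamma,\qquad \sum_\rho K^{-\kappa(\rho)}\le2.$$

**Proof.** An ascending route has at most $qn_1+n_2<2n$ hops. It has a choice only at terminal hops. There are fewer than $q$ of these, each with at most $B$ options. This gives at most $2nB^q\le\Gamma$ routes.

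A route with exactly $b$ hops of positive excess consists of those hops and $b+1$ ascending pieces. There are at most $\Gamma(t\Gamma)^b\le\Gamma^{2b+1}$ such routes, and each has excess at least $b$. Summing over $b$ proves the first two inequalities. The third sum is at most $\sum_\nu(t/K)^\nu\le2$. □

**Definition 3.** A route is *stray* if it visits a cell of nonnegative height and is not a lane route. A walk is *stray* if it is not proper or its route is stray.

Set

$$\Lambda=2Kp_nLD^h.$$

**Lemma 5.** *There are at most $\Lambda m/t$ stray walks of length $h$.*

**Proof.** We first bound the total weight of the stray routes.

Consider the routes with no end at a sink. By (3), those starting at a given cell have total weight at most

$$K^{2qn_1+2}\sum_\nu p_\nu(t/K)^\nu=K^{2qn_1+2}e^{nt/K}\le3\cdot2^{n/10}.$$

There are $m(n+1)$ cells, and $p_n\ge2^{n-1}$. These routes therefore contribute at most $mp_n$.

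Now fix a sink and consider the stray routes starting there. There are three cases.

*(a) The route ends at a source.* Here (3) gives $w(\rho)\le Kp_\nu K^{-x(\rho)}$. By Lemma 4, the routes with positive excess contribute at most $2\Gamma^3p_n$. By Lemmas 3 and 4, the ascending ones contribute at most $\Gamma p_n$.

*(b) The route ends at a cell with $z=1$.* Split it at its first visit to height $0$ into pieces $\rho_1,\rho_2$. Then

$$w(\rho)\le p_nK^{-x(\rho_1)}K^{-\kappa(\rho_2)}.$$

By Lemma 4, the total is at most $4\Gamma p_n$.

*(c) The route ends at a sink.* Split it at its first and last visits to height $0$ into $\rho_1,\rho_2,\rho_3$. The piece $\rho_3$ stays in one tail, which is determined by the end of $\rho_2$. Its reversal $\bar\rho_3$ starts at the sink of that tail, and

$$w(\rho)\le p_nK^{-x(\rho_1)}K^{-\kappa(\rho_2)}K^{-x(\bar\rho_3)}.$$

The total is at most $8\Gamma^2p_n$.

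There are $m$ sinks, and reversal preserves weight. All stray routes together thus have weight at most

$$mp_n\big(1+2(2\Gamma^3+5\Gamma+8\Gamma^2)\big)\le31\Gamma^3mp_n.$$

Finally, take a walk that is not proper. Each terminal end is next to a node of a port. Replace that end by a neighbor of this node inside the port. The result is a proper walk of length $h$ with an end in a port, so its route is stray. The original walk can be recovered once we know which ends were replaced, because each port has only one terminal. The map is therefore at most three-to-one.

Altogether there are at most $124\Gamma^3mp_nLD^h=62\Gamma^3\Lambda m/K$ stray walks. Now apply (4). □

**Lemma 6.** *A node that is not a terminal lies on at most $\Lambda/t$ proper walks of length $h$.*

**Proof.** Let the node belong to the cell $u$. Fix the cell or terminal that a walk occupies at each of its $h+1$ positions. By regularity and biregularity, all nodes of $u$ occur equally often at any position assigned to $u$. Hence the node lies on at most a fraction $(h+1)/L$ of the proper walks whose routes visit $u$.

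At most $(\nu+1)t^\nu\le(2t)^\nu$ routes with $\nu$ hops visit $u$. By (3) and (4), the total weight of routes visiting $u$ is at most

$$K^{2n}e^{2nt/K}\le3K^{2n}.$$

Since $3K^{2n}(h+1)/L\le1$, the node lies on at most $LD^h\le\Lambda/t$ proper walks. □

**Proof of Theorem 2.** By Lemma 2, the two lane routes of a hyperedge together carry between $(1-1/t)\Lambda$ and $\Lambda$ walks. The terminals on each of these walks are exactly the vertices of that hyperedge. Since $1/t\le\varepsilon$, this proves the lower bound in (2).

Ports have nonnegative height, so a walk through a terminal is either stray or a proper walk with a lane route. Every walk meeting $S$ is therefore stray, or follows the lane of a hyperedge meeting $S\cap U$, or is a proper walk meeting $S\setminus U$. Lemmas 5, 2 and 6 bound these three classes by $\Lambda m/t$, $\Lambda\operatorname{cov}(S\cap U)$ and $\Lambda|S|/t$, respectively. □

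### 4.4. Proof of Theorem 1

Let $\gamma=1/\lceil10/\varepsilon\rceil$, and take an instance from Lemma 1 with accuracy $\gamma$. Let $t$ and $C$ be given by Theorem 2 with the same accuracy. Both $B$ and $t$ are polynomial in $1/\varepsilon$, so $2t^{13}\le\varepsilon^{-a}$ for an absolute constant $a$.

Take $N=(C(m+|U|))^{\lceil1/\delta\rceil}$, after enlarging $C$ to an integer for which the assumed bounds on $h=h(N)$ apply. Then

$$Ch(m+|U|)\le N^{\delta}N^{1-\delta}=N.$$

Build the network of Theorem 2 and add isolated nodes until it has $N$ nodes. They lie on no walk of length $h$, so (2) remains valid. Keep the budget $k$ and set $X=(1-\gamma)\Lambda m$.

In the Yes case, the lower bound in (2) gives a set of $k$ nodes with influence at least $X$. In the No case, let $|S|=Tk\le Tm$. The bound in Lemma 1 is increasing in $T$, so it applies to $S\cap U$. The upper bound in (2) gives

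$$\frac{\Delta\lambda(S,h)}{X}\le\frac{1-e^{-T}+2\gamma(1+T)}{1-\gamma}\le1-e^{-T}+\varepsilon(1+T).$$

The reduction is deterministic and runs in polynomial time. □

## 5. Consequences

Throughout this section we assume P ≠ NP.

### 5.1. Fixed walk length

Let $\alpha_h$ be the supremum of the ratios of polynomial-time algorithms for Problem 1 at fixed length $h$.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $h$,*

$$\frac1{11(h+1)}\le\alpha_h-\Big(1-\frac1e\Big)<h^{-c}.$$

*Moreover, no polynomial-time algorithm always matches the influence of the best $k$ nodes using at most $ck\ln h$ nodes.*

**Proof.** For fixed $h$, all walks can be listed in polynomial time, and each contains at most $r=h+1$ nodes. The algorithm of [5] has ratio $1-(1-1/r)^r\ge1-1/e+1/(4er)$. This gives the lower bound.

Apply Theorem 1 with $\varepsilon=h^{-1/a}$, and put $c=1/(2a)$. Taking $T=1$ gives $\alpha_h\le1-1/e+2\varepsilon$, and $2\varepsilon<h^{-c}$ for large $h$.

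For $T=c\ln h$, we have $\varepsilon(1+T)=e^{-2T}(1+T)<e^{-T}$. In the No case, every set of at most $Tk$ nodes therefore has influence below $X$. An algorithm as in the last claim would distinguish the two cases. □

### 5.2. Growing walk length

A network with spectral radius $\lambda$ satisfies $\lambda^h\le\mathbf 1^TA^h\mathbf 1\le N\lambda^h$. The walk count thus determines $\lambda$ up to a factor $1+o(1)$ once $h/\log N\to\infty$. The next result reaches well into this regime.

**Corollary 2.** *Let $h(N)\to\infty$ be computable in time polynomial in $N$, with $h(N)\le N^{1-\delta}$ for a fixed $\delta>0$. Fix $T\ge1$ and $\eta>0$. No polynomial-time algorithm using at most $Tk$ nodes always attains a fraction $1-e^{-T}+\eta$ of the influence of the best $k$ nodes.*

**Proof.** Apply Theorem 1 with $\varepsilon(1+T)<\eta$. □

SIA runs in polynomial time in this range. After $s$ steps, it attains a fraction $1-e^{-s/k}$ of the influence of the best $k$ nodes [2]. Its whole trade-off between budget and influence is therefore optimal, including the ratio $1-1/e$ at $s=k$.

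### 5.3. Total communicability

The total communicability of a network is $\mathbf 1^Te^{\beta A}\mathbf 1$ [17]. Removing the edges at $S$ lowers it by

$$F_\beta(S)=\sum_{g\ge1}\frac{\beta^g}{g!}\,\Delta\lambda(S,g).$$

This function is monotone and submodular, so greedy again has ratio $1-1/e$.

**Corollary 3.** *For every $\eta>0$ there is a rational $\beta>0$ such that no polynomial-time algorithm maximizes $F_\beta$ over sets of $k$ nodes with ratio $1-1/e+\eta$.*

**Proof.** Use the network of Section 4.2 with $h=2t^{13}$, and put $\beta=h/D$. Let $g$ be a Poisson variable with mean $h$. The count in Lemma 2 applies to walks of any length. When each length has its weight from the series above, the walks with route $\rho$ have total weight $Le^h\tilde w(\rho)$. Here $\tilde w$ is $w$ with $\binom{h-j}{\nu}$ replaced by $\mathbb E\binom{g-j}{\nu}$.

Since $\mathbb E\binom g\nu=h^\nu/\nu!$, the upper bound in (3) holds for $\tilde w$. The function $g\mapsto\binom{g-j}{n}$ is convex on the integers, so Jensen's inequality preserves the lower bound for lane routes. The proof of Lemma 5 is unchanged, because its end replacement preserves length.

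In Lemma 6, the factor $h+1$ becomes $g+1$, and

$$\mathbb E\Big[(g+1)\binom g\nu\Big]=(h+\nu+1)\frac{h^\nu}{\nu!}\le(h+1)2^\nu\frac{h^\nu}{\nu!}.$$

This replaces $e^{2nt/K}$ by $e^{4nt/K}$, which is still at most $3$. Thus (2) holds for $F_\beta$ with $\Lambda=2Kp_nLe^h$. Lemma 1 completes the proof as in Section 4.4. □

## 6. Conclusion

Long walks in an undirected network can reproduce the overlaps of any bounded coverage problem. Unless P = NP, the best approximation ratio for set influence therefore tends to the ratio $1-1/e$ of SIA, and the gap shrinks polynomially in the walk length.

The lengths needed by the reduction are very large, so the result does not determine the best ratio at the value $h=3$ used in the experiments of [1]. It concerns the walk count and makes no claim about approximating the decrease of the spectral radius itself. The exact exponent in Corollary 1 remains open, as do the thresholds for regular networks and for lengths $h\ge N$.

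## Appendix A. Proof of Lemma 1

We use the following consequence of Raz's parallel repetition theorem [18], applied to the clause–variable game for 3SAT-5 [3].

*There is a constant $\sigma>0$ such that the following holds for every fixed integer $r\ge1$. Consider a bipartite graph with sides $P,Y$, of degrees $3^r$ and $5^r$ respectively, with a map $\pi_{xy}:[7^r]\to[2^r]$ on each edge. Labels $a_x$ and $b_y$ satisfy the edge $xy$ if $\pi_{xy}(a_x)=b_y$. It is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $2^{-\sigma r}$.*

Put $s=4/\varepsilon$, and choose the least $r$ with $2^{-\sigma r}\le s^{-2}$. Then $r=O(\log(1/\varepsilon))$. Number the neighbors $x$ of each $y\in Y$ by $i_y(x)\in[5^r]$.

A map $\omega:[2^r]\to[5^r]$ *misses* a set $I\subseteq[2^r]\times[5^r]$ if $(b,\omega(b))\notin I$ for all $b$. Sample a list $\Omega$ of $\lceil4\cdot10^r/\varepsilon^2\rceil$ independent uniform maps. For each $I$, Hoeffding's inequality shows that the fraction missing $I$ is within $\varepsilon/2$ of its expectation, except with probability $2e^{-2\cdot10^r}$. There are $2^{10^r}$ sets $I$, so some list is accurate for all of them. Fix such a list. It depends only on $\varepsilon$.

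Let $U=P\times[7^r]$ and $k=|P|$. For each $y\in Y$ and $\omega\in\Omega$, create the hyperedge

$$\{(x,a):x\text{ is adjacent to }y\text{ and }\omega(\pi_{xy}(a))=i_y(x)\}.$$

Hyperedges have at most $35^r$ vertices, and degrees are at most $3^r|\Omega|$. Both bounds are polynomial in $1/\varepsilon$. Also $k=(5/3)^r|Y|\le|Y||\Omega|=m$.

**Yes case.** Take the vertices $(x,a_x)$ of a labeling that satisfies all edges. The hyperedge of $(y,\omega)$ contains $(x,a_x)$ for the neighbor $x$ with $i_y(x)=\omega(b_y)$.

**No case.** Let $|S|=Tk$ and $S_x=\{a:(x,a)\in S\}$. Let $f_{y,b}$ be the fraction of neighbors $x$ of $y$ with $b\in\pi_{xy}(S_x)$. Put

$$\tau_y=\sum_bf_{y,b},\qquad \theta_y=\max_bf_{y,b}.$$

By biregularity, $\mathbb E_y\tau_y\le T$.

For a uniform map $\omega$, the hyperedge of $(y,\omega)$ avoids $S$ with probability

$$\prod_b(1-f_{y,b})\ge e^{-\tau_y}-2\theta_y. \tag{5}$$

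Indeed, the right side is negative if $\theta_y>1/2$. Otherwise $1-f_{y,b}\ge e^{-(1+2\theta_y)f_{y,b}}$, so the product is at least $e^{-\tau_y}(1-2\theta_y\tau_y)\ge e^{-\tau_y}-2\theta_y$.

To bound $\mathbb E_y\theta_y$, label each $y$ by a value $b_y$ attaining the maximum. Label each $x$ uniformly from $S_x$, or arbitrarily if $S_x$ is empty. A fraction $\mathbb E_y\theta_y$ of the edges have $b_y\in\pi_{xy}(S_x)$, and at most a fraction $T/s$ have $|S_x|>s$. The expected satisfied fraction is therefore at least $(\mathbb E_y\theta_y-T/s)/s$. It is also at most $s^{-2}$, so

$$\mathbb E_y\theta_y\le\frac{1+T}{s}=\frac{\varepsilon(1+T)}4.$$

The hyperedge of $(y,\omega)$ avoids $S$ exactly when $\omega$ misses a certain set $I$ determined by $y$ and $S$. By (5), Jensen's inequality and the choice of $\Omega$, the fraction of hyperedges avoiding $S$ is at least

$$e^{-T}-\frac{\varepsilon(1+T)}2-\frac\varepsilon2\ge e^{-T}-\varepsilon(1+T).\qquad\square$$
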